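# The Reward Is Not in Your Data Alone: Worst-Case Limits of Discriminator-Guided RL over Restricted Policy Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminator-Guided RL (DRL) corrects a flow model by running KL-regularized RL on the logit of a discriminator that is trained once. The exact logit is the right reward for an unrestricted policy. We determine how well any reward can do when the policy class is restricted but still contains a model of the data. Let $E$ be the base model's KL error, and let $W$ be the path KL that the correct model spends beyond $E$. We consider deterministic strategies that know both distributions, access the class only through $T$ exact RL calls with arbitrary rewards, and return a mixture of the base model and the results.

For closed convex classes, the optimal worst-case KL error is exactly $\min\{E,W/T\}$. Repeating DRL at unit weight attains it, and if $W\ge E$, no single call can guarantee any progress. For smooth parametric classes, as $E\to0$ with $W/E$ fixed, the optimal worst-case error is instead asymptotic to $(1/E+4T^2/W)^{-1}$. Adding momentum to the logits attains it. In this limit, the best weight for one round of DRL exceeds 1 unless weight 1 is already exact to leading order. Both lower bounds hold for one-dimensional flow models.

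## 1 Introduction

Flow models are usually fitted by regression and then adjusted by reinforcement learning (RL). Beltran-Velez et al. (2026) showed that the second stage can take its reward from the training data. Their method, DRL, fits a discriminator between the data $q$ and the base model $p_0$. It then fine-tunes on $\lambda$ times the logit under a path-KL penalty. With an exact discriminator, $\lambda=1$ and an unrestricted policy, the optimum generates $q$. The discriminator is trained only once, so no adversarial alternation is needed.

A network, however, cannot represent every policy. Even if it can generate $q$, doing so may cost more path KL than the ideal policy would spend, and the penalty then holds it back. The DRL experiments also depart from the ideal picture: in the discriminator's feature space, the best weights are typically 5 to 10.

We ask two questions. **(1)** With a restricted policy, can a better reward finish the job in one round, and if not, how many rounds are needed? **(2)** When should the weight exceed 1?

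First, we prove a lower bound for every deterministic strategy that treats RL as a black box, even one that knows $q$ exactly. It depends on the *overhead* $W$, the extra path KL that the class needs to generate $q$. After $T$ rounds, the error can remain arbitrarily close to $\min\{E,W/T\}$, where $E$ is the initial error. On closed convex classes, repeated DRL matches this bound, including its constant. The worst-case guarantee can therefore be improved only by using more rounds.

Second, we study smooth parametric classes in the limit of small errors. Here the optimal guarantee is $(1/E+4T^2/W)^{-1}$, again with the exact constant. It is attained by a momentum method that weights each new logit by more than 1.

Overall, the right reward for a restricted policy depends on the policy class as well as the data. Our results measure how many RL runs it takes to make up for not knowing the class.

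## 2 Preliminaries

**Flow Models and RL Post-training.** We use the linear interpolation and its memoryless SDE (Domingo-Enrich et al., 2025),
$$dX_t=\Big[2v(X_t,t)-\frac{X_t}{t}\Big]dt+\sqrt{\frac{2(1-t)}{t}}\,dB_t. \tag{1}$$
A *policy* is a path law $P$, and $p$ denotes the law of its output $X=X_1$. A *flow model* is a policy of the form (1). The base model is $P_0$, and the *error* of $P$ is $\mathrm{KL}(q\|p)$.

Given a class $\Pi\ni P_0$, a reward $r$ and a reference policy $R$, an RL call returns
$$\mathrm{RL}(r,R)=\arg\max_{P\in\Pi}\ \mathbb E_p[r]-\mathrm{KL}(P\|R). \tag{2}$$
The weight $\lambda$ is absorbed into $r$, and the optimal value must be finite. If $r$ is a logit that is not integrable, we read (2) as minimizing the KL divergence to the law proportional to $e^{r(X)}R$.

With an exact discriminator, DRL is the call $\mathrm{RL}(\lambda\log\frac{dq}{dp_0},P_0)$. *Repeated DRL* is the iteration
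$$P_{k+1}=\mathrm{RL}(h_k,P_k),\qquad h_k=\log\frac{dq}{dp_k}.$$

**Overhead.** The class has *overhead at most $W$* if some $P^\circ\in\Pi$ has output law $q$ and
$$\mathrm{KL}(P^\circ\|P_0)\le \mathrm{KL}(q\|p_0)+W.$$
By the chain rule, the overhead is the KL spent on changing trajectories conditionally on their output. The unrestricted class has overhead zero.

A class is *convex* if it is closed under mixtures. One example is the class of laws $f(X_\tau)P_0$, which results from fine-tuning only the times before $\tau$.

**Strategies.** A *$T$-round strategy* knows $P_0$ and $q$ exactly, but accesses $\Pi$ only through $T$ calls to (2). Each reward may be any function of the output. Each reference, and the final answer, may be any mixture of $P_0$ and earlier responses. All choices are deterministic and may depend on the entire path laws of those responses.

This covers any choice of discriminator, features, transformation of the logit and weight. Each value tried in a sweep over $\lambda$ counts as a round.

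## 3 Motivation: What No Reward Can Do

Our first result identifies the optimal guarantee for convex classes.

**Theorem 3.1 (Exact worst-case error).** *Let $E,W>0$ and $T\ge1$.*

*(a) Suppose that $\Pi$ is convex and closed in total variation, has overhead at most $W$, and that $\mathrm{KL}(q\|p_0)\le E$. Then repeated DRL satisfies*
$$\sum_{k=1}^T\big[\mathrm{KL}(q\|p_k)+\mathrm{KL}(p_k\|q)\big]\le W.$$
*In particular, the best of $P_0,\dots,P_T$ has error at most $\min\{E,W/T\}$.*

*(b) For every $\delta\in(0,1)$, there are a one-dimensional base flow and a finitely supported $q$, with $\mathrm{KL}(q\|p_0)\le E$, such that the following holds. For every $T$-round strategy, there is a compact convex class of flow models, with overhead at most $W$, on which the strategy has error at least*
$$(1-\delta)\min\{E,W/T\}.$$

Part (a) is the classical analysis of alternating information projections (Csiszár, 1975). The new statement is (b). Both are proved in Appendix B.

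The construction uses a sequence of impostors. Whatever rewards have been tried, some law concentrated on a few points scores exactly as the data do on all of them. We place this law in the class at a lower path KL than the correct model, so RL has no reason to go further. The next reward can expose it, but then meets a new impostor. Each impostor uses about $W/T$ of the overhead.

**One Round.** When $W\ge E$, no reward computed from the data and the base model guarantees any improvement, at any weight. Yet on the same hard instances, a single reward chosen with knowledge of $\Pi$ makes the error arbitrarily small (Remark B.2).

**Bounded Properties.** The exact constant in (b) is approached using rare outputs with large density ratios. Other parameters give a constant gap on a bounded property, the quantity studied by Beltran-Velez et al.

**Proposition 3.2 (Constant property gap).** *For every $T\ge1$, there are a one-dimensional base flow and a finitely supported $q$ with the following property. Every $T$-round strategy has $\mathrm{TV}(p,q)\ge1/5$ on some compact convex class of flow models with overhead at most $2(T+1)\log(2T+2)$.*

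Thus $\Omega(W/\log W)$ rounds can be needed to bring every $[0,1]$-valued property within $1/5$ of its mean under the data. On closed convex classes, $O(W)$ rounds suffice by Theorem 3.1(a) and Pinsker's inequality.

## 4 Method: Discriminator-Guided RL with Momentum

Post-training often makes a small correction to a smoothly parametrized model. In that limit a faster rate is possible, and convexity is unnecessary. Norms and inner products of functions below are those of $L^2(p_0)$.

**Regular Classes.** Let $\Pi=\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact neighborhood of $0\in\mathbb R^n$, and let $\ell_\theta=dp_\theta/dp_0$. We call $\Pi$ *regular* if there are $c>0$, a positive definite matrix $F$ and $f\in L^2(p_0)^n$ such that:

1. $\mathrm{KL}(P_\theta\|P_0)$ is continuous, is at least $c|\theta|^2$, and equals $\frac12\theta^\top F\theta+o(|\theta|^2)$.
2. The map $\theta\mapsto\ell_\theta$ is continuous in $L^2(p_0)$. Both $\ell_\theta-1$ and $\log\ell_\theta$ equal $\theta^\top f+o(|\theta|)$ in $L^2(p_0)$.

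We take data $q_\varepsilon=p_{\varepsilon\theta^\circ}$ with $f^\top\theta^\circ\ne0$, and write $E_\varepsilon=\mathrm{KL}(q_\varepsilon\|p_0)$. For a fixed $w>0$, we assume that
$$\mathrm{KL}(P_{\varepsilon\theta^\circ}\|P_0)\le(1+w+o(1))E_\varepsilon\qquad\text{as }\varepsilon\to0. \tag{3}$$
So $w$ plays the role of $W/E$.

> **Algorithm 1: DRL with momentum**
>
> Set $\alpha=2T/w$ and $a_k=1+2\alpha k$. Set $r_0=0$ and $r_1=\frac{2+2\alpha}{1+2\alpha}\log\frac{dq}{dp_0}$.
>
> For $k=1,\dots,T$:
> 1. Fine-tune the base model: $P_k=\mathrm{RL}(r_k,P_0)$.
> 2. If $k<T$, fit the logit $h_k=\log\frac{dq}{dp_k}$ and set
> $$r_{k+1}=r_k+\frac{a_{k-1}}{a_{k+1}}(r_k-r_{k-1})+\frac{4a_k}{a_{k+1}}h_k.$$
>
> Return $P_T$.

**Theorem 4.1 (Exact worst-case error for small corrections).** *Fix $w>0$ and $T\ge1$.*

*(a) On every regular class satisfying (3), Algorithm 1 has error at most*
$$\Big(\frac{w}{w+4T^2}+o(1)\Big)E_\varepsilon\qquad\text{as }\varepsilon\to0.$$

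*(b) For every $\delta\in(0,1)$, there are a one-dimensional base flow, data laws $q_\varepsilon$, and a family of regular convex classes of flow models, over which (3) and (a) hold uniformly, with the following property. For all small $\varepsilon$, every $T$-round strategy has error at least $(1-\delta)\frac{w}{w+4T^2}E_\varepsilon$ on some class in the family.*

Part (b) allows rewards of any size, so a strategy gains nothing by leaving the small-correction regime. Proofs for this section are in Appendix C.

**Choosing the Weight.** To first order, RL with a small reward $r$ changes the output log-density by $Sr$, where $S$ is a self-adjoint operator determined by the class. Because path KL dominates output KL, we have $0\preceq S\preceq I$. Unit weight therefore never overshoots, and it usually falls short.

**Corollary 4.2 (The best weight is at least 1).** *On a regular class satisfying (3), run DRL with an exact discriminator and a fixed weight $\lambda$. Its error divided by $E_\varepsilon$ has a limit as $\varepsilon\to0$. This limit has a unique minimizer $\lambda^\star$, and*
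$$1\le\lambda^\star\le1+w.$$
*Moreover, $\lambda^\star=1$ only if the limit at $\lambda=1$ is zero.*

This is one mechanism that favors the large weights seen in practice. We do not claim that it is the only one, since a regularized discriminator also shrinks its logit.

**Working in a Feature Space.** Both upper bounds apply unchanged if the output is defined to be a feature vector $\phi(X_1)$. They then control the error in feature space. The error on the full sample can increase.

**Proposition 4.3 (Cost of a feature-space reward).** *On a regular class satisfying (3), run DRL with $\lambda=1$ and the exact logit between the feature marginals. Its error on the full sample is at most $(4/3+o(1))E_\varepsilon$. The constant $4/3$ is optimal. It is approached by two-dimensional Gaussian examples in which every fixed $\lambda>0$ increases the error for small $\varepsilon$.*

## 5 Related Work

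Three lines of work are closest to ours.

**Discriminators as Rewards.** Beltran-Velez et al. (2026) bound the property gap of DRL by its suboptimality relative to the unrestricted optimum. For an exact logit and $\lambda=1$, that suboptimality is at most $W$, so their argument gives the reverse-KL half of Theorem 3.1(a) for $T=1$. Boosting and discriminator refinement (Grover and Ermon, 2018; Cranko and Nock, 2019; Husain et al., 2026) study explicit reweightings of a model, with the restriction placed on the discriminator. Our main theorems restrict the policy. Alternating between reward estimation and RL is standard in imitation learning (Abbeel and Ng, 2004; Ho and Ermon, 2016).

**Information Projections.** Repeated DRL is a form of iterative proportional fitting. The telescoping argument behind its $1/T$ rate is well known (Csiszár, 1975; Altschuler et al., 2017; see also Léger, 2021). So is local acceleration by over-relaxation (Thibault et al., 2021). Theorem 3.1(b) shows that, when one of the two sets is an unknown convex class, no deterministic choice of output reweightings improves even the worst-case constant.

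**Oracle Complexity.** Resisting oracles and chain constructions come from Nemirovsky (1992) and Nesterov (2004). Algorithm 1 is a Chebyshev iteration (Golub and Varga, 1961) with a first step adapted to $w$. Acceleration is known to fail for Bregman methods with an adversarial reference function (Dragomir et al., 2022) and, up to logarithms, in $\ell_\infty$ geometry (Guzmán and Nemirovski, 2015). Those results concern objective values and gradient oracles. Here the divergence is fixed, the oracle is an exact KL projection, and the error is a divergence between marginals. Our impostors build on the observation that laws with small support can fool limited discriminators (Arora et al., 2017). To our knowledge, the lower bounds for RL calls and the two exact minimax values are new.

## 6 Conclusions

Among deterministic black-box strategies on closed convex classes, the DRL reward is minimax optimal, but using it only once may accomplish nothing. Retraining the discriminator reduces the error at rate $W/T$. For small corrections in regular classes, larger weights and momentum give the optimal rate $(1/E+4T^2/W)^{-1}$.

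Three questions remain: 1) whether randomized strategies can do better; 2) how the two rates interpolate when density ratios are bounded but not close to 1; and 3) how large the overhead is for trained image models.

## References

- Abbeel and Ng (2004). Apprenticeship learning via inverse reinforcement learning. *ICML*.
- Altschuler, Weed and Rigollet (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*.
- Arora, Ge, Liang, Ma and Zhang (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.
- Beltran-Velez et al. (2026). The reward was in your data all along: Correcting flow matching with discriminator-guided RL. arXiv:2606.19162.
- Cranko and Nock (2019). Boosted density estimation remastered. *ICML*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3.
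- Domingo-Enrich, Drozdzal, Karrer and Chen (2025). Adjoint matching. *ICLR*.
- Dragomir, Taylor, d'Aspremont and Bolte (2022). Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming* 194.
- Golub and Varga (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3.
- Grover and Ermon (2018). Boosted generative models. *AAAI*.
- Guzmán and Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31.
- Ho and Ermon (2016). Generative adversarial imitation learning. *NeurIPS*.
- Husain, De Bortoli and Nock (2026). Seasoning generative models for a generalization aftertaste. arXiv:2603.18817.
- Léger (2021). A gradient descent perspective on Sinkhorn. *Applied Mathematics and Optimization* 84.
- Nemirovsky (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.
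- Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Thibault, Chizat, Dossal and Papadakis (2021). Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. *Algorithms* 14.

# Appendix

## A Limitations

**Scope of the Lower Bounds.** The hard classes are built against the strategy. The bounds do not cover randomized strategies, or methods that inspect the parametrization or edit the model outside RL.

**Scope of the Upper Bounds.** We assume exact discriminators, exact RL, and a class containing a model of the data. Neural network classes need not be convex, and Theorem 4.1 is asymptotic. All output laws are those of the training SDE. We report no experiments.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1(a)

We use Theorems 2.1 and 2.2 of Csiszár (1975). Suppose that $\Pi$ is convex and closed in total variation, and that $\mathrm{KL}(\cdot\|R)$ is finite somewhere on $\Pi$. Then it has a unique minimizer $\hat P\in\Pi$, and
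$$\mathrm{KL}(P\|R)\ge\mathrm{KL}(P\|\hat P)+\mathrm{KL}(\hat P\|R)\qquad\text{for all }P\in\Pi.$$

*Proof.* Suppose inductively that $\mathrm{KL}(P^\circ\|P_k)<\infty$. Then $q\ll p_k$, and $R_k=e^{h_k(X)}P_k$ is a policy with output law $q$. By the chain rule,
$$W_k:=\mathrm{KL}(P^\circ\|R_k)=\mathrm{KL}(P^\circ\|P_k)-\mathrm{KL}(q\|p_k).$$
Since $P_{k+1}$ minimizes $\mathrm{KL}(\cdot\|R_k)$ over $\Pi$, Csiszár's inequality and data processing give
$$W_k\ge\mathrm{KL}(P^\circ\|P_{k+1})+\mathrm{KL}(P_{k+1}\|R_k)\ge W_{k+1}+\mathrm{KL}(q\|p_{k+1})+\mathrm{KL}(p_{k+1}\|q).$$
The first inequality continues the induction. Sum over $k<T$, using $W_0\le W$ and $W_T\ge0$. ∎

### B.2 Realizing Finite Examples as Flow Models

*Intuition.* Shortly before the end of sampling, the state nearly determines a discrete output. It also carries noise that is about to be erased. A policy can spend path KL on that noise without changing its output.

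**Lemma B.1.** *Let $p_0$ be a positive law on a finite subset of $\mathbb R$, and let $P_0$ be (1) with the exact velocity for $p_0$. For each $\tau\in(0,1)$, there are functions $J$ and $U$ of $X_\tau$ with the following properties under $P_0$.*

1. *The label $J$ has law $p_0$. The variable $U$ is uniform on $[0,1]$ and independent of $(J,X_1)$.*
2. *The matrix $K_{ij}=P_0(X_1=j\mid J=i)$ has positive entries, satisfies $p_0K=p_0$, and tends to the identity as $\tau\to1$.*
3. *For every bounded probability density $g(J,U)$, the policy $g(J,U)P_0$ is a flow model. If its label has law $\nu$, its output has law $\nu K$.*

*Proof.* The exact memoryless SDE is the time reversal of Gaussian noising. Hence $X_\tau=\tau X_1+(1-\tau)Z$, with $Z$ standard normal and independent of $X_1$.

Define $J$ by cutting $\mathbb R$ into consecutive intervals whose probabilities under the law of $X_\tau$ are the $p_0(i)$, in order. Let $J'$ be the support point nearest to $X_\tau/\tau$. Then $P_0(J'\ne X_1)\to0$. Both labels are monotone in $X_\tau$, so
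$$P_0(J\ne J')\le\sum_i|P_0(J\le i)-P_0(J'\le i)|\to0.$$
Thus $K$ tends to the identity. Its entries are positive because Gaussians have full support, and $p_0K=p_0$ because $J$ and $X_1$ both have law $p_0$.

Lyapunov's convexity theorem implies that, given finitely many finite atomless measures, every measurable set can be split into two parts of equal mass under each of them. Apply this repeatedly to the measures $P_0(X_\tau\in\cdot\,,J=i,X_1=j)$. The successive halves define the binary digits of $U$, which proves property 1.

For property 3, let $H_t(x)=\mathbb E[g(J,U)\mid X_t=x]$. This function is smooth and positive for $0<t<\tau$. By Doob's transform, $gP_0$ solves (1) with velocity $v_{\rm base}+\frac{1-t}{t}\nabla\log H_t$ before $\tau$ and $v_{\rm base}$ afterwards. Memorylessness leaves the initial law unchanged. The output law is $\nu K$ because $U$ is independent of $(J,X_1)$. ∎

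These policies all have positive output laws, so every admissible reward $r$ is real-valued. It acts on labels as $\tilde r=Kr$.

### B.3 Proofs of Theorem 3.1(b) and Proposition 3.2

*Intuition.* We condition the base model on a nested sequence of events. The first $T$ give impostors, and the last gives the data. All events from the $k$-th onward earn the same reward in round $k$. Distinguishing among them then only costs KL.

*Proof.* **Step 1: Fix the base model and the data.** Let $L=(T+1)^2$, $N>L$, $\beta\in(0,1)$ and $\pi\in(0,1]$. Let $u$ be uniform on $[N]=\{1,\dots,N\}$. Set
$$\sigma_0=\delta_1,\qquad \mu_0=\beta u+(1-\beta)\sigma_0,$$
$$p_0=(1-\pi)\delta_0+\pi\mu_0,\qquad \tilde q=(1-\pi)\delta_0+\pi u.$$
If $\pi=1$, omit the point $0$. Apply Lemma B.1 and put $q=\tilde qK$. These choices do not depend on the strategy.

**Step 2: Build the class.** Suppose the strategy has chosen $r_1,\dots,r_k$. By Carathéodory's theorem in $\mathbb R^k$, there is a law $\sigma_k$ on at most $k+1$ points of $[N]$ such that
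$$\mathbb E_{\sigma_k}[\tilde r_i]=\mathbb E_u[\tilde r_i]\qquad\text{for }i\le k. \tag{4}$$
For $0\le k\le T$, set $\mu_k=\beta u+(1-\beta)\sigma_k$ and $z_k=(\beta/N)^k$. Also set $\mu_{T+1}=u$ and $z_{T+1}=\beta z_T$. Define
$$\Omega_k=\Big\{J\in[N],\ U\le z_k\frac{\mu_k(J)}{\mu_0(J)}\Big\},\qquad Q_k=(1-\pi)P_0(\cdot\mid J=0)+\pi P_0(\cdot\mid\Omega_k).$$
Since $\mu_k\ge\beta/N$, we have $z_{k+1}\mu_{k+1}\le z_k\mu_k$ for all $k\le T$. Hence the thresholds are at most 1 and the events are nested. Moreover, $P_0(\Omega_k)=\pi z_k$, the label has law $\mu_k$ given $\Omega_k$, and $Q_0=P_0$.

Answer call $k$ with the optimum of (2) over $\Pi_k=\mathrm{conv}\{Q_0,\dots,Q_k\}$. This determines the next call. After $T$ rounds, let $\Pi=\Pi_{T+1}$. It is a compact convex class of flow models, and $Q_{T+1}$ has output law $q$.

**Step 3: The answers are optimal over all of $\Pi$.** In round $k$, the reference $R$ lies in $\Pi_{k-1}$. Given $P=\sum_jc_jQ_j\in\Pi$, define
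$$\bar P=\sum_{j<k}c_jQ_j+\Big(\sum_{j\ge k}c_j\Big)Q_k\in\Pi_k.$$
By (4) and $\mu_{T+1}=u$, all $Q_j$ with $j\ge k$ have the same expected reward $r_k$. So $P$ and $\bar P$ earn the same reward.

The two policies agree outside $\Omega_k$ and give $\Omega_k$ the same mass. On $\Omega_k$, both $\bar P$ and $R$ are positive constant multiples of $P_0$. Jensen's inequality on $\Omega_k$ therefore gives $\mathrm{KL}(\bar P\|R)\le\mathrm{KL}(P\|R)$.

The objective is upper semicontinuous, finite at $R$, and strictly concave where finite. Its maximizer over $\Pi$ thus exists and is unique, and the comparison above places it in $\Pi_k$. The simulated interaction is therefore the true interaction with $\Pi$.

**Step 4: Compute the error and the overhead.** The final answer lies in $\Pi_T$. Its label law has the form
$$\nu=(1-\pi)\delta_0+\pi\big(\beta u+(1-\beta)\sigma\big),$$
where $\sigma$ has $s\le\sum_{k=0}^T(k+1)\le L$ support points.

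Write $b=\log(1/\beta)$. For $i\in[N]$, the quantity $\log(\tilde q(i)/\nu(i))$ lies in $[-\log N,b]$, and it equals $b$ off the support of $\sigma$. Hence
$$\pi\Big[b-\frac sN(b+\log N)\Big]\le\mathrm{KL}(\tilde q\|\nu)\le\pi b. \tag{5}$$
This also applies to $\nu=p_0$, with $s=1$. Next,
$$\mathrm{KL}(Q_{T+1}\|P_0)=\pi\log(1/z_{T+1})=\pi\big[T(b+\log N)+b\big],$$
whatever the strategy. Therefore
$$\mathrm{KL}(Q_{T+1}\|P_0)-\mathrm{KL}(\tilde q\|p_0)\le\pi\Big(T+\frac1N\Big)(b+\log N). \tag{6}$$

**Step 5: Choose parameters for Theorem 3.1(b).** Let $e_*=\min\{E,W/T\}$ and $e=(1-\delta/2)e_*$. Choose $N$ so large that
$$e(1-L/N)>(1-\delta)e_*,\qquad e(T+1/N)<W.$$
Set $\pi=e/b$ and take $b$ large. Then $\mathrm{KL}(\tilde q\|p_0)\le E$, and the right side of (6) is strictly below $W$. By (5), every final answer has $\mathrm{KL}(\tilde q\|\nu)\ge c_*$ for some fixed $c_*>(1-\delta)e_*$.

It remains to pass from labels to outputs. Data processing gives $\mathrm{KL}(q\|p_0)\le E$. As $\tau\to1$, we have $\mathrm{KL}(q\|p_0)\to\mathrm{KL}(\tilde q\|p_0)$, so the overhead is eventually below $W$.

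Since $\tilde q$ is positive, the set $\{\nu:\mathrm{KL}(\tilde q\|\nu)\ge c_*\}$ is compact. The map $(K,\nu)\mapsto\mathrm{KL}(\tilde qK\|\nu K)$ is lower semicontinuous. For $\tau$ close to 1, it therefore exceeds $(1-\delta)e_*$ on that entire set. This choice of $\tau$ does not depend on the strategy.

**Step 6: Choose parameters for Proposition 3.2.** Take $\pi=1$, $\beta=1/2$ and $N=2L$. The right side of (6) is strictly below $2(T+1)\log(2T+2)$. Evaluating both laws on the support of $\sigma$ gives
$$\mathrm{TV}(\nu,\tilde q)\ge(1-\beta)(1-L/N)=1/4.$$
For $\tau$ close to 1, the overhead bound persists and $\mathrm{TV}(\nu K,q)\ge1/5$ for all such $\nu$. ∎

**Remark B.2.** Let $A=\bigcup_{k\le T}\operatorname{supp}\sigma_k$, a proper subset of $[N]$. The policy $Q_{T+1}$ uniquely minimizes the probability of $J\in A$ over $\Pi$, and $\mathrm{KL}(\cdot\|P_0)$ is bounded on $\Pi$. For $\tau$ close to 1, $K$ is invertible. Hence $\mathrm{RL}(-MK^{-1}\mathbf 1_A,P_0)\to Q_{T+1}$ as $M\to\infty$, and its error tends to zero.

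## C Proofs for Section 4

### C.1 Linear Response

For a regular class, define $Sx=f^\top F^{-1}\mathbb E_{p_0}[fx]$ and $\rho=f^\top\theta^\circ$. Let $S^+$ denote the pseudoinverse of $S$.

**Lemma C.1.** *The following hold for a regular class as $\varepsilon\to0$.*

1. *If $\theta/\varepsilon\to\eta$ and $\theta'/\varepsilon\to\eta'$, then $\mathrm{KL}(p_{\theta'}\|p_\theta)/\varepsilon^2\to\frac12\|f^\top(\eta'-\eta)\|^2$.*
2. *If $r=\varepsilon x+o(\varepsilon)$ in $L^2(p_0)$, then any maximizer $P_\theta=\mathrm{RL}(r,P_0)$ has $\theta/\varepsilon\to F^{-1}\mathbb E_{p_0}[fx]$. In particular, $\log\ell_\theta=\varepsilon Sx+o(\varepsilon)$.*
3. *We have $0\preceq S\preceq I$, and $\rho$ lies in the range of $S$. Under (3), $\langle\rho,S^+\rho\rangle\le(1+w)\|\rho\|^2$.*

*Proof.* For part 1, write
$$\mathrm{KL}(p_{\theta'}\|p_\theta)=\int(\ell_{\theta'}-\ell_\theta)(\log\ell_{\theta'}-\log\ell_\theta)\,\omega(\ell_{\theta'}/\ell_\theta)\,dp_0,\qquad \omega(y)=\frac{y\log y-y+1}{(y-1)\log y}.$$
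The function $\omega$ takes values in $[0,1]$ and extends continuously with $\omega(1)=1/2$. The product of the first two factors, divided by $\varepsilon^2$, converges in $L^1$ to $(f^\top(\eta'-\eta))^2$. The last factor is bounded and converges in probability to $1/2$.

For part 2, regularity gives $\|\ell_\theta-1\|\le C|\theta|$ on $\Theta$. The objective, minus its value at $0$, is
$$\langle\ell_\theta-1,r\rangle-\mathrm{KL}(P_\theta\|P_0)\le C|\theta|\,\|r\|-c|\theta|^2.$$
So every maximizer is $O(\varepsilon)$. Put $\theta=\varepsilon\eta$ and divide by $\varepsilon^2$. The objective then converges, uniformly on bounded sets, to $\eta^\top\mathbb E_{p_0}[fx]-\frac12\eta^\top F\eta$. The maximizers converge to the unique maximizer of this quadratic.

For part 3, let $A\eta=f^\top F^{-1/2}\eta$, so that $S=AA^*$. Part 1 and data processing give $\|f^\top\eta\|^2\le\eta^\top F\eta$, hence $\|A\|\le1$. Since $\rho=AF^{1/2}\theta^\circ$, it lies in the range of $S$. The matrix $A^*(AA^*)^+A$ is an orthogonal projection, so $\langle\rho,S^+\rho\rangle\le\theta^{\circ\top}F\theta^\circ$. By (3) and part 1, the right side is at most $(1+w)\|\rho\|^2$. ∎

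### C.2 Proof of Theorem 4.1(a)

*Proof.* By induction and Lemma C.1, there are functions $x_k$ with
$$r_k=\varepsilon x_k+o(\varepsilon),\qquad h_k=\varepsilon(\rho-Sx_k)+o(\varepsilon).$$
Set $y_k=a_k(\rho-Sx_k)$. Since $a_{k+1}=2a_k-a_{k-1}$, Algorithm 1 gives
$$y_0=\rho,\qquad y_1=\big[(I-2S)+2\alpha(I-S)\big]\rho,\qquad y_{k+1}=2(I-2S)y_k-y_{k-1}.$$
Expand $\rho$ in eigenvectors of $S$. Only eigenvalues $s=\sin^2\vartheta\in(0,1]$ occur. On such an eigenvector, the recurrence is solved by the multiplier
$$\cos(2k\vartheta)+\alpha\cot\vartheta\,\sin(2k\vartheta).$$
By Cauchy–Schwarz, its square is at most $1+\alpha^2\cot^2\vartheta=1+\alpha^2(1/s-1)$. Therefore
$$\|y_T\|^2\le\|\rho\|^2+\alpha^2\big(\langle\rho,S^+\rho\rangle-\|\rho\|^2\big)\le(1+\alpha^2w)\|\rho\|^2=a_T\|\rho\|^2.$$
By Lemma C.1, the final error divided by $E_\varepsilon$ converges to $\|y_T\|^2/(a_T^2\|\rho\|^2)$. This is at most $1/a_T=w/(w+4T^2)$. ∎

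### C.3 Proof of Theorem 4.1(b)

*Intuition.* The outputs are split into $T+1$ cells, and the base model is wrong only in the first. Each of the first $T$ parameters moves error from one cell to the next, in a pattern that no reward so far can detect. One further parameter removes the error, but $T$ rounds do not reach it.

*Proof.* **Step 1: Define the family.** Fix $w'\in(0,w)$, and set
$$\gamma=\frac{2T}{w'},\qquad m=\frac1{1+2\gamma T}=\frac{w'}{w'+4T^2}.$$
Take disjoint cells $C_0,\dots,C_T\subset\mathbb R$ of $T+2$ points each. Let $p_0$ be uniform within cells, with mass $m$ on $C_0$ and $2\gamma m$ on each other cell. Apply Lemma B.1.

Let $e_j$ be a function supported on $C_j$, with mean zero and mean square one over that cell. Then $|e_j|\le\sqrt{T+2}$. Fix $e_0$, and let $e_1,\dots,e_T$ index the family. Write
$$e_j^-=\gamma^{-1}e_j(J)\mathbf 1\{U\le\tfrac12\},\qquad e_j^+=\gamma^{-1}e_j(J)\mathbf 1\{U>\tfrac12\},$$
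and define
$$g_1=e_0(J)-e_1^-,\qquad g_j=e_{j-1}^+-e_j^-\quad(2\le j\le T),\qquad g_{T+1}=e_T^+.$$
These functions have disjoint supports and mean zero under $P_0$. The class consists of all $P_\theta=(1+\sum_j\theta_jg_j)P_0$ with nonnegative density. It is a convex class of flow models, and its parameter set is a compact box around $0$.

The $g_j$ are uniformly bounded and have fixed positive $L^2$ norms, so their $L^1$ norms are uniformly bounded below. Pinsker's inequality and Taylor's theorem then give regularity, with constants and remainders that are uniform over the family.

**Step 2: Check the overhead.** Take $\theta^\circ=(1,\dots,1)$. We have
$$\mathbb E_{P_0}\Big[\sum_jg_j\,\Big|\,J\Big]=e_0(J),\qquad \mathbb E_{P_0}\Big[\Big(\sum_jg_j\Big)^2\Big]=m+\frac{2\gamma mT}{\gamma^2}=m(1+w').$$
So $q_\varepsilon=\big((1+\varepsilon e_0)p_0\big)K$ is the same for every class in the family. With $K^*$ the adjoint of $K$ on $L^2(p_0)$,
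$$E_\varepsilon=\tfrac12\varepsilon^2\|K^*e_0\|^2+O(\varepsilon^3),\qquad \mathrm{KL}(P_{\varepsilon\theta^\circ}\|P_0)=\tfrac12\varepsilon^2m(1+w')+O(\varepsilon^3).$$
Here $\|K^*e_0\|^2\le m$, and it tends to $m$ as $\tau\to1$. Thus (3) holds uniformly once $\tau$ is close to 1. Together with the uniform estimates of Step 1, this makes the proof of part (a) uniform over the family.

**Step 3: Choose a class against the strategy.** After seeing $r_k$, choose $e_k$ orthogonal on $C_k$ to $1,\tilde r_1,\dots,\tilde r_k$. This is possible because $k+1<T+2$. Answer with the optimum among parameters that have $\theta_j=0$ for all $j>k$. This answer depends only on $e_0,\dots,e_k$.

The answer is also optimal over the completed class. For $j>k$, we have $\mathbb E_{P_0}[g_j\,\tilde r_k(J)]=0$, so $\theta_j$ does not affect the reward. The reference equals $P_0$ on the support of $g_j$. That support therefore contributes
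$$\mathbb E_{P_0}\big[(1+\theta_jg_j)\log(1+\theta_jg_j)\big]\ge0$$
to the KL penalty, with equality only at $\theta_j=0$. Since the supports are disjoint, the unique optimum has $\theta_j=0$ for all $j>k$. In particular, the final answer has $\theta_{T+1}=0$.

**Step 4: Exhibit the remaining error.** Let $\psi=e_0+\dots+e_T$. Then $\mathbb E_{p_0}\psi=0$ and $\|\psi\|=1$. For $1\le j\le T$,
$$\mathbb E_{P_0}[\psi(J)e_0(J)]=\mathbb E_{P_0}[\psi(J)e_j^\pm]=m.$$
Hence $\psi(J)$ is orthogonal to $g_1,\dots,g_T$.

Put $\chi=K^{-1}\psi$ and $\kappa=\|K^{-1}\|^2$. The final output law $p$ satisfies $\mathbb E_p\chi=0$, while $\mathbb E_{q_\varepsilon}\chi=\varepsilon m$ and $\|\chi\|^2\le\kappa$. Apply the variational inequality $\mathrm{KL}(q\|p)\ge\mathbb E_q\log G-\log\mathbb E_pG$ to $G=1+(\varepsilon m/\kappa)\chi$, which is positive for small $\varepsilon$. This gives
$$\mathrm{KL}(q_\varepsilon\|p)\ge\frac{\varepsilon^2m^2}{2\kappa}-O(\varepsilon^3)\ge\Big(\frac m\kappa-O(\varepsilon)\Big)E_\varepsilon,$$
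uniformly over strategies. Choose $w'$ close to $w$, and then choose $\tau$ so that $\kappa$ is close to 1. The claim follows for all small $\varepsilon$. ∎

### C.4 Proof of Corollary 4.2

*Proof.* By Lemma C.1, the limit is $\|\rho-\lambda S\rho\|^2/\|\rho\|^2$. Let $s\in(0,1]$ be a random eigenvalue of $S$, with probabilities proportional to the squared components of $\rho$. The limit equals $\mathbb E(1-\lambda s)^2$, so $\lambda^\star=\mathbb Es/\mathbb Es^2$. By $s\le1$, Jensen's inequality and Lemma C.1,
$$1\le\frac{\mathbb Es}{\mathbb Es^2}\le\frac1{\mathbb Es}\le\mathbb E\frac1s\le1+w.$$
Equality on the left forces $s=1$ almost surely, and then the limit at $\lambda=1$ is zero. ∎

### C.5 Proof of Proposition 4.3

*Proof.* **Step 1: Upper bound.** Let $\ell=\ell_{\varepsilon\theta^\circ}$. The reward is $r=\log\mathbb E_{p_0}[\ell\mid\phi]$, and
$$\mathbb E_{p_0}[\log\ell\mid\phi]\le r\le\mathbb E_{p_0}[\ell-1\mid\phi].$$
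Hence $r=\varepsilon x+o(\varepsilon)$, where $x=\mathbb E_{p_0}[\rho\mid\phi]$ is an orthogonal projection of $\rho$. At weight $\lambda$, the limiting error ratio is $\|\rho-\lambda Sx\|^2/\|\rho\|^2$.

We now use a standard estimate for products of projections. Since $\|S-\frac12I\|\le\frac12$, the triangle and Cauchy–Schwarz inequalities give
$$\|\rho-Sx\|\le\|\rho-\tfrac12x\|+\tfrac12\|x\|=\sqrt{\|\rho\|^2-\tfrac34\|x\|^2}+\tfrac12\|x\|\le\sqrt{4/3}\,\|\rho\|.$$

**Step 2: Tightness.** Take the exact flow for $p_0=\mathcal N(0,I_2)$, and let $\phi$ be the first coordinate. The SDE is linear and memoryless, so $X_1=\int_0^1\zeta(t)\,dB_t$ for a scalar function $\zeta$ of unit norm in $L^2[0,1]$. A spatially constant velocity correction adds a deterministic drift $c(t)$ to $B$. It shifts the output by $\int\zeta c$ at path KL $\frac12\int|c|^2$.

Let $b_1=(1,-\sqrt2)/\sqrt3$, and let $b_2$ be a unit vector orthogonal to it. Choose a unit function $\zeta'\perp\zeta$, and use the drifts
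$$c_\theta=\theta_1\zeta\,b_1+\theta_2(\zeta+M\zeta')\,b_2,\qquad|\theta|\le1.$$
This class is regular. For small $\varepsilon$, it contains a model of $q_\varepsilon=\mathcal N(\varepsilon(1,\sqrt2),I_2)$, and (3) holds with $w=M^2$.

Identifying linear functions with vectors, we have $\rho=(1,\sqrt2)$, $x=(1,0)$ and $S=b_1b_1^\top+(1+M^2)^{-1}b_2b_2^\top$. As $M\to\infty$, $Sx\to(1,-\sqrt2)/3$. Therefore $\|\rho-Sx\|^2/\|\rho\|^2\to4/3$ and $\langle\rho,Sx\rangle\to-1/3$. Once this inner product is negative, $\|\rho-\lambda Sx\|>\|\rho\|$ for every $\lambda>0$. ∎
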